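# AVERAGE COST CONTROL OF MARKOVIAN QUEUEING NETWORKS WITH WEIGHTED NORMS: WHEN RECURRENCE SUFFICES

Claude

*Autonomous unpublished manuscript*

*Abstract.* The weighted-norm theory of average cost control assumes that all stationary policies are positive recurrent and that they share a *weight function*. We determine when such a function exists for open multiclass queueing networks with Poisson arrivals, exponential service times and preemptive non-idling scheduling. For any number of stations, the two hypotheses hold if and only if the fluid model is globally stable, and if and only if each stationary policy is geometrically ergodic at a rate of its own. With two stations, positive recurrence of the static priority policies is enough. With three stations, positive recurrence of all policies is not: we give a network that is positive recurrent, with all moments, under every non-idling policy, but has no weight function and an unstable fluid model.

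2020 *Mathematics Subject Classification*: 90C40, 60K25, 93E20.

*Key words and phrases*: Markov control processes, average cost, weighted norms, canonical policies, multiclass queueing networks, global stability, fluid models.

**1. Introduction.** A standard route to the *average cost optimality equation* (ACOE) and to *canonical policies* for unbounded costs is that of Gordienko and Hernández-Lerma [12]; see also [9, 15, 20]. It rests on two hypotheses. The first is that every stationary policy is positive Harris-recurrent. The second is that one *weight function* satisfies a drift and minorization condition for all these policies at once. Controlled queues are named in [12] as the typical case of the resulting ergodicity. However, the theory does not say when a weight function exists, nor whether the second hypothesis asks more of a queueing network than the first.

Queueing theory has a parallel gap. Global stability of the *fluid model* of a multiclass network implies positive recurrence under non-idling policies [5, 6]. For a fixed discipline, the converse of the corresponding statement is false [4]. For the class of all non-idling policies, the closest result we know is due to Gamarnik and Hasenbein [10]. They showed, for two stations and general distributions satisfying large deviation bounds, that a fluid solution leaving the origin produces a policy that is not rate stable. This does not cover the critical networks, whose fluid solutions can persist without growing, so it does not decide whether positive recurrence implies fluid stability, even for two stations.

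In this paper we show that, for Markovian networks with preemptive non-idling scheduling, these two questions are the same, and we answer them. The hypotheses of [12] are equivalent to fluid stability for any number of stations. They follow from positive recurrence alone when there are two stations, and they do not when there are three. Unlike the equivalence theorems of [9], ours assume neither a given weight function nor any uniformity over the policies.

The model and the results (Theorems 2.4–2.6) are stated in Section 2. Sections 3 and 4 contain lemmas, and Sections 5–7 the proofs of the theorems. Consequences for the ACOE are drawn in Section 8. The published results that we use are collected in Section 9.

**2. The network model and main results.** There are $K$ job classes, partitioned into single-server *stations* $C_1,\dots,C_J$. Class $k$ has arrival rate $\lambda_k\ge0$ and service rate $\mu_k>0$. After service, a job of class $k$ joins class $l$ with probability $P_{kl}$, and leaves with the remaining probability. Throughout, $P$ has spectral radius less than 1, and every class can be reached through $P$ from a class with positive arrival rate. We choose the time unit so that

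$$\sum_k(\lambda_k+\mu_k)<1, \tag{2.1}$$

and work with the uniformized, discrete-time model.

The state space is $X:=\mathbb Z_+^K$. We write $|x|:=\sum_k|x_k|$, $e_k$ for the unit vectors, and $\mathbf 1:=\sum_ke_k$. For a set $S$ of classes let

$$A_S:=\Big\{a\in[0,1]^K:\ a_k=0\text{ for }k\notin S,\ \ \sum_{k\in C_j}a_k=1\text{ if }C_j\cap S\ne\emptyset\Big\}.$$

The set of feasible actions in the state $x$ is $A(x):=A_{\{k:x_k>0\}}$. Thus *every policy is non-idling*, and preemption is allowed. Under the transition law $Q(\cdot\mid x,a)$ the state moves to

$$x+e_k,\qquad x-e_k+e_l,\qquad x-e_k$$

with probabilities $\lambda_k$, $a_k\mu_kP_{kl}$ and $a_k\mu_k(1-\sum_lP_{kl})$ respectively, and otherwise stays at $x$. The mean increment is $\lambda-Ra$, where $R:=(\mathrm{Id}-P^{\top})\operatorname{diag}(\mu)$. An action is *pure* if its entries are 0 or 1. Note that $A(x)$ is the convex hull of its pure actions, and that $Q$ is affine in $a$.

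Let $\Delta$ be the class of all policies, $\Delta_0$ that of deterministic stationary policies, and $\Delta_1\subset\Delta_0$ that of the stationary policies using pure actions only. A *priority policy* ranks the classes of each station once and for all and serves the highest nonempty one. For $f\in\Delta_0$ put $Q_f(\cdot\mid x):=Q(\cdot\mid x,f(x))$, and let

$$\tau:=\min\{t\ge1:x_t=0\}.$$

The following are Assumptions 2.3 and 2.4 of [12]. Here they are the object of study, and are not standing hypotheses.

ASSUMPTION 2.1. For every $f\in\Delta_0$ the kernel $Q_f$ is positive Harris-recurrent. Its invariant probability measure is denoted by $\pi_f$.

ASSUMPTION 2.2. There are a *weight function* $v:X\to\mathbb R$ with $\inf v>0$, a probability measure $\nu$ with $\int v\,d\nu<\infty$, a number $0\le\alpha<1$, and functions $h_f:X\to[0,1]$ such that, for all $f\in\Delta_0$, $x\in X$ and $B\subset X$:

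(a) $Q_f(B\mid x)\ge h_f(x)\nu(B)$;

(b) $\int v(y)\,Q_f(dy\mid x)\le h_f(x)\int v\,d\nu+\alpha v(x)$;

(c) $\inf_{\Delta_0}\int h_f\,d\nu>0$.

DEFINITION 2.3. A *fluid solution* is a pair $(q,T)$ of Lipschitz functions from $[0,b]$ or $[0,\infty)$ to $\mathbb R_+^K$, with $T(0)=0$, such that almost everywhere

$$\dot q=\lambda-R\dot T,\qquad \dot T\ge0,\qquad \sum_{k\in C_j}\dot T_k\le1\ \text{ with equality if }\sum_{k\in C_j}q_k>0. \tag{2.2}$$

The fluid model is (globally) *stable* if there is $b_0$ such that every fluid solution has $q(t)=0$ for $t\ge b_0|q(0)|$.

We call $f\in\Delta_0$ *geometrically ergodic* if $Q_f$ has an invariant probability measure $\pi_f$ and there is $\eta_f<1$ such that, for each $x$, the total variation of $Q_f^t(\cdot\mid x)-\pi_f$ is $O(\eta_f^t)$.

Our first result holds for any number of stations.

THEOREM 2.4. *The following are equivalent*:

(a) *the fluid model is stable*;

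(b) *Assumptions* 2.1 *and* 2.2 *hold*;

(c) *every $f\in\Delta_1$ is geometrically ergodic*;

(d) *Assumption* 2.1 *holds when $\lambda$ is replaced by some $\lambda'$ satisfying* (2.1) *and $\lambda'_k>\lambda_k$ for every $k$.*

*In that case every $f\in\Delta_0$ is geometrically ergodic, and $v$ can be chosen so that $r^{|x|-1}\le v(x)\le Ce^{\theta|x|}$ for some $r>1$ and $C,\theta>0$.*

The next two theorems decide whether the margin in (d) is needed.

THEOREM 2.5. *Suppose that $J=2$ and that $E_0^f\tau<\infty$ for every priority policy $f$. Then the fluid model is stable. In particular, for two stations Assumption* 2.1 *implies Assumption* 2.2.

THEOREM 2.6. *There is a network with three stations and five classes whose fluid model is not stable, although*

$$\sup_{\delta\in\Delta}E_x^\delta\sum_{t<\tau}(1+|x_t|)^m<\infty\qquad\forall x\in X,\ m=0,1,\dots \tag{2.3}$$

*For this network Assumption* 2.1 *holds and each moment of $\pi_f$ is bounded uniformly in $f\in\Delta_0$, but no function $v$ satisfies Assumption* 2.2.

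Remark 2.7. The implication (a)⇒(b) in Theorem 2.4 is a routine combination of fluid limits [5, 6] with a state-dependent drift criterion [16, 17], and we include it for completeness. The substance of the theorem lies in (c)⇒(a) and (d)⇒(a). It is essential that all non-idling policies are admitted: for a single policy, stability of the fluid limits does not even give exponential tails [11].

**3. Lemmas on the fluid model and on return times.** Consider an event that depends on an integer $n$, and possibly on an initial state and a policy. We say that it holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-\beta n}$ for $n\ge n_0$, where $\beta>0$ and $n_0$ depend on neither the state nor the policy. Put

$$U_t:=\sum_{s<t}a_s,\qquad M_t:=x_t-x_0-\lambda t+RU_t. \tag{3.1}$$

We write $x_{t,k}$, $U_{t,k}$, $M_{t,k}$ for the coordinates. Each coordinate of $x_t$ and $U_t$, as well as $|x_t|$, changes by at most 1 in one step.

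LEMMA 3.1. (a) *For all $b,\varepsilon>0$ we have $\max_{t\le bn}|M_t|\le\varepsilon n$ w.o.p.*

(b) *There are $L_0$ and $p_0>0$ such that, for every $x$ and every integer $N\ge1$, some policy leads from $x$ to $x+N\mathbf 1$ in $L_0N$ steps, through states $\ge x$, with probability at least $p_0^N$.*

(c) *For every $N$ there are $L$ and $p>0$ such that $P_x^\delta(\tau\le L)\ge p$ whenever $|x|\le N$ and $\delta\in\Delta$.*

Proof. (a) $M$ is a martingale with bounded increments, so the Azuma–Hoeffding inequality applies.

(b) To add one job to class $k$, let a job arrive and serve it along a fixed route leading to $k$. Do this for each class, and repeat $N$ times.

(c) Let $d_k\le K$ be the least number of services after which a job of class $k$ can leave. If $x\ne0$, some $a_k$ is at least $1/K$. Hence $\sum_kd_kx_k$ decreases by 1 with a probability that is bounded below. If $x=0$, then $\tau=1$ with probability $1-|\lambda|$. ∎

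Part (a) of the next lemma is Stolyar's criterion [19].

LEMMA 3.2. (a) *The fluid model is not stable if and only if there is a fluid solution on $[0,\infty)$ with*

$$|q(t)|\ge|q(0)|=1\qquad\forall t\ge0. \tag{3.2}$$

(b) *Stability is preserved under small changes of $\lambda$.*

(c) *If the fluid model is stable, there is an integer $b\ge1$ such that $|x_{bn}|\le n/2$ w.o.p., for all policies and all initial states with $|x_0|=n$.*

Proof. Fluid solutions are uniformly Lipschitz. The conditions (2.2), in integrated form, pass to locally uniform limits, also when $\lambda$ varies. Indeed, a station that is nonempty in the limit at time $t$ is nonempty near $t$ for all late members of the sequence.

(a) Clearly (3.2) excludes stability. Suppose that no solution satisfies (3.2). By the Ascoli theorem there are $b$ and $\kappa<1$ such that $\min_{[0,b]}|q|\le\kappa$ for every solution on $[0,b]$ with $|q(0)|=1$. By scaling and iteration, every solution reaches 0 by time $b_0|q(0)|$, where $b_0:=b/(1-\kappa)$. It cannot leave 0 afterwards. For if $q(s)=0$ and $q\neq0$ on $(s,s']$, we get a contradiction by applying the same bound from time $s+\eta$, with $\eta$ small.

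(b) The set of $\lambda$ for which some solution satisfies (3.2) is closed.

(c) Take an integer $b\ge\max(b_0,1)$. There is $\varepsilon>0$ such that, for large $n$, every sample path with $|x_0|=n$ and $\max_{t\le bn}|M_t|\le\varepsilon n$ has $|x_{bn}|\le n/2$. Otherwise a sequence of interpolated paths $(x_{nt}/n,U_{nt}/n)$ would converge, as above, to a fluid solution with $|q(0)|=1$ and $|q(b)|\ge1/2$. Now use Lemma 3.1(a). ∎

LEMMA 3.3. *If the fluid model is stable, there are $r>1$ and $\theta,B_0>0$ such that $E_x^\delta r^\tau\le e^{\theta|x|}+B_0$ for all $x\in X$ and $\delta\in\Delta$.*

Proof. Take $b,\beta,n_0$ from Lemma 3.2(c), and let $\theta:=\beta/(1+b)$. Enlarge $n_0$ so that $e^{\theta n_0/4}\ge4$. For $|x|=n\ge n_0$,

$$E_x^\delta e^{\theta|x_{bn}|}\le e^{\theta n/2}+e^{-\beta n}e^{\theta(1+b)n}\le2e^{\theta n/2}.$$

Take $L,p$ from Lemma 3.1(c) with $N=n_0$. Put $s(x):=b|x|$ if $|x|\ge n_0$, and $s(x):=L$ otherwise. Put $B_0:=2(1+e^{\theta(n_0+L)})/p$ and $F(x):=e^{\theta|x|}+B_0$. Finally, let $r:=e^{\kappa\theta/b}$, where $\kappa>0$ is so small that $\kappa(B_0+1)\le1/4$ and $r^L(1-p/2)\le1$. We claim that

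$$r^{s(x)}\big(1+E_x^\delta[F(x_{s(x)});\tau>s(x)]\big)\le F(x). \tag{3.3}$$

For $|x|<n_0$ the left-hand side is at most $r^L(1-p/2)B_0\le B_0$. For $|x|=n\ge n_0$, since $y^\kappa\le1+\kappa y$, it is at most

$$2e^{3\theta n/4}+(B_0+1)(1+\kappa e^{\theta n})\le B_0+1+\tfrac34e^{\theta n}\le F(x).$$

Apply (3.3) at the times $\sigma_0:=0$, $\sigma_{i+1}:=\sigma_i+s(x_{\sigma_i})$ and sum over $i$. This gives

$$E_x^\delta r^\tau\le\sum_iE_x^\delta[r^{\sigma_{i+1}};\tau>\sigma_i]\le F(x).\qquad∎$$

The last lemma of this section passes from stationary to arbitrary policies by policy improvement.

LEMMA 3.4. *Let $z\in Y\subset X$, let $\sigma$ be the exit time from $Y$, and let $r>1$. If $E_z^f\sum_{t<\sigma}r^t\le C$ for all $f\in\Delta_1$, then the same bound holds for all $\delta\in\Delta$.*

Proof. By monotone convergence we may take $Y$ finite. We may also discard the states that cannot be reached from $z$ within $Y$. Each remaining state can be reached by pure actions along a path without repetitions. Put $V_f(x):=E_x^f\sum_{t<\sigma}r^t$ for $x\in Y$ and $f\in\Delta_1$.

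Suppose that $Z:=\{V_f=\infty\}$ is nonempty, and let $\sigma'$ be the exit time from $Z$. For $x\in Z$, with $\max\emptyset:=0$,

$$V_f(x)\le\Big(1+r\max_{Y\setminus Z}V_f\Big)E_x^f\sum_{t<\sigma'}r^t.$$

So the last expectation is infinite, and it depends only on the values of $f$ on $Z$. Changing $f$ outside $Z$ so that $Z$ can be reached from $z$ within $Y$, we contradict the hypothesis. Hence every $V_f$ is finite.

Choose $f$ maximizing $\sum_{x\in Y}V_f(x)$. We claim that

$$V_f(x)\ge1+r\int_YV_f(y)\,Q(dy\mid x,a)\qquad\forall x\in Y,\ a\in A(x). \tag{3.4}$$

If not, (3.4) fails for some $x$ and some pure $a$. Let $f'$ use $a$ at $x$ and agree with $f$ elsewhere. With the kernels restricted to $Y$, the function

$$V_{f'}-V_f=\sum_{t\ge0}(rQ_{f'})^t(1+rQ_{f'}V_f-V_f)$$

is nonnegative and nonzero, contrary to the choice of $f$. Iterating (3.4) under $\delta$ gives $E_z^\delta\sum_{t<\sigma}r^t\le V_f(z)\le C$. ∎

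**4. Lemmas on tracking.** We now show that a non-idling policy can keep the network above a prescribed fluid solution. When idling is allowed, the tracking of fluid solutions is well known; see e.g. [1]. Without idling it was carried out for two stations in [10], by decomposing the solution into finitely many pieces. We use instead an induction over networks in which some classes are saturated, in the spirit of the induced chains of [16].

For a set $I$ of classes, the *$I$-model* has state space $\{x\in\mathbb Z^K:x_k\ge0\text{ for }k\notin I\}$, action sets $A_{I\cup\{k:x_k>0\}}$, and the transition rule of Section 2. Thus the classes in $I$ never run out of work, and the $\emptyset$-model is the original one. Lemma 3.1(a), (b) hold in every $I$-model, with the same proofs.

DEFINITION 4.1. An *$I$-path* is a pair of nonnegative Lipschitz functions $q=(q_k)_{k\notin I}$ and $T=(T_k)_{k\le K}$ on $[0,b]$, with $T(0)=0$, such that almost everywhere

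$$-1\le\dot q_k\le(\lambda-R\dot T)_k\ \ (k\notin I),\qquad\dot T\ge0,\qquad\sum_{k\in C_j}\dot T_k\le1, \tag{4.1}$$

with equality in the last relation if $C_j$ meets $I\cup\{k\notin I:q_k>0\}$.

The path is *trackable* if for every *tolerance* $\varepsilon>0$ there is $\gamma>0$ with the following property. For each $n$ and each initial state with $x_{0,k}\ge n(q_k(0)-\gamma)$, $k\notin I$, there is a policy of the $I$-model under which, w.o.p., for all $t\le bn$,

$$x_{t,k}\ge n\big(q_k(t/n)-\varepsilon\big)\ \ (k\notin I),\qquad U_{t,k}\ge n\big(T_k(t/n)-\varepsilon\big)\ \ (k\le K). \tag{4.2}$$

Fluid solutions on $[0,b]$ are $\emptyset$-paths. All coordinates of an $I$-path are 1-Lipschitz, and uniform limits of $I$-paths are $I$-paths. A restriction to $[s,s']$ is regarded as an $I$-path after shifting time and subtracting $T(s)$. If $I$ contains all classes, $q$ is the empty vector, which we regard as 0.

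LEMMA 4.2. *An $I$-path on $[0,b]$ is trackable in each of the following cases*:

(a) *its restrictions to $[0,s]$ and $[s,b]$ are trackable for some $s$*;

(b) *its restriction to $[0,s]$ is trackable for every $s<b$*;

(c) *it is a uniform limit of trackable $I$-paths with the same $q(0)$.*

Proof. (a) Let $\gamma'\le\varepsilon/2$ correspond to the second piece with tolerance $\varepsilon/2$. Track the first piece with tolerance $\gamma'/2$ up to time $\lfloor sn\rfloor$, and then track the second. Rounding of times costs $O(1)$ in (4.2).

(b) Take $b-s\le\varepsilon/4$ and track on $[0,s]$ with tolerance $\varepsilon/4$. The remaining steps add an error of at most $\varepsilon n/2+2$.

(c) This is immediate from the definition. ∎

LEMMA 4.3. *An $I$-path with $q\equiv0$ and $T(t)=ut$ is trackable.*

Proof. We use the estimate behind the reflection map of [13]. Since $\sum_{C_j}u_k\le1$, in every state there is a feasible action with $a_k\ge u_k$ for all $k\in I\cup\{k:x_k>0\}$. Use such actions, and put

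$$d_t:=ut-U_t,\qquad D_k:=\mu_k\max_{t\le bn}d_{t,k}\ge0,\qquad M^*:=\max_{t\le bn}|M_t|.$$

Suppose that $D_k>0$ and that the maximum is first attained at time $t+1$. Then $k\notin I$ and $x_{t,k}=0$. By (4.1) we have $(\lambda-Ru)_k\ge0$, so (3.1) gives $(Rd_t)_k\le M^*$. Therefore

$$D_k\le\sum_lP_{lk}D_l+M^*+1.$$

This is trivially true also when $D_k=0$. Hence $D\le(M^*+1)(\mathrm{Id}-P^\top)^{-1}\mathbf 1$, and Lemma 3.1(a) yields (4.2). ∎

LEMMA 4.4. *Suppose that all $I'$-paths are trackable whenever $I'\supsetneq I$. Then every $I$-path on which $q$ never vanishes is trackable.*

Proof. The relatively open sets $\{q_k>0\}$ cover $[0,b]$. By Lemma 4.2(a) we may therefore assume that $q_k\ge\kappa>0$ on $[0,b]$ for one $k\notin I$. Dropping $q_k$ gives an $I'$-path, where $I':=I\cup\{k\}$. Track it in the $I'$-model with a tolerance $\varepsilon'$ such that $(K+3)\varepsilon'<\min(\varepsilon,\kappa)$, and take $\gamma\le\varepsilon'$.

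Put $d_t:=U_t-nT(t/n)$. W.o.p. we have $|M_t|\le\varepsilon'n$ and $d_{t,l}\ge-\varepsilon'n$ for all $l$ and $t\le bn$. The station of $k$ works at full rate both in the path and in the $I'$-model, so the $d_{t,l}$ at this station sum to 0. Hence $d_{t,k}\le K\varepsilon'n$ and $(Rd_t)_k\le(K+1)\varepsilon'n$. By (3.1) and (4.1),

$$x_{t,k}-nq_k(t/n)\ge x_{0,k}-nq_k(0)-(Rd_t)_k+M_{t,k}\ge-(K+3)\varepsilon'n.$$

Thus (4.2) holds for $k$ too, and $x_{t,k}>0$ for all $t\le bn$. As long as $x_{t,k}>0$ the two models have the same actions and transitions. So the same policy, continued arbitrarily if class $k$ empties, works in the $I$-model. ∎

It remains to handle paths that leave the origin, possibly through infinitely many oscillations. We do so by repeating one expanding piece of the path on geometrically growing scales.

LEMMA 4.5. *Let $(q,T)$ be an $I$-path with $q(0)=0$ and $q\ne0$ on $(0,b]$, whose restrictions to compact subintervals of $(0,b]$ are trackable. For every $\eta\in(0,b)$ there are $s\in(0,\eta)$ and $\theta,\kappa,C>0$ with the following property. For each initial state there are a policy and a random variable $W\ge0$, with $Ee^{\theta W}\le C$, such that*:

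(a) $\sum_{k\notin I}x_{t,k}\ge\kappa(t-W)$ *for all $t$*;

(b) *for every $n\ge1$, the set $X_n:=\{x:x_k\ge nq_k(s)\ \forall k\notin I\}$ is entered by time $W+2\eta n$.*

Proof. Some set $S$ is the support of $q(t)$ for arbitrarily small $t>0$. Since $q(t)\to0$ as $t\downarrow0$, we can choose $0<s<s'<\eta$ such that $q(s)$ and $q(s')$ both have support $S$ and $q(s')\ge3q(s)$. Put $\ell:=s'-s$ and $\kappa_0:=\frac12\min_{[s,s']}|q|$.

A *stage of size $m$* starts in $X_m$ and tracks the restriction to $[s,s']$, at scale $m$, for $\lfloor\ell m\rfloor$ steps. It *succeeds* if it ends in $X_{2m}$ and $\sum_{k\notin I}x_{t,k}\ge\kappa_0m$ throughout. With a small enough tolerance, it fails with probability at most $e^{-\beta m}$ for $m\ge m_0$. Put $m_i:=2^im_0$, and enlarge $m_0$ so that $\ell m_0\ge1$ and $\sum_ie^{-\beta m_i/2}\le1/2$.

An *attempt* begins with a fixed number $L$ of steps which, by Lemma 3.1(b), end in $X_{m_0}$ with a probability $p'\ge p$. Here $p>0$ does not depend on the state. The attempt continues with stages of sizes $m_0,m_1,\dots$ At the first failure, in the initial steps or in a stage, a new attempt begins.

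An attempt that fails in the stage of size $m_i$ lasts at most $L+2\ell m_i$ steps. Let $D$ be the duration of an attempt, and let $\theta\le\beta/(4\ell)$. Conditionally on the past,

$$E[e^{\theta D};\text{failure}]\le e^{\theta L}\Big(1-p'+p'\sum_ie^{-\beta m_i/2}\Big)\le e^{\theta L}(1-p/2)=:\rho.$$

Take $\theta$ so small that $\rho<1$. Then almost surely some attempt never fails. Let $W$ be the time at which its first stage begins. Summing over the number of failed attempts gives $Ee^{\theta W}\le e^{\theta L}/(1-\rho)$.

In the stage of size $m_i$ of this last attempt we have $t-W\le2\ell m_i$. This gives (a) with $\kappa:=\kappa_0/(2\ell)$. The set $X_{m_i}$ is entered by time $W+\ell(m_i-m_0)$. Taking the least $i$ with $m_i\ge n$ gives (b). ∎

LEMMA 4.6. *Every $I$-path is trackable.*

Proof. We use induction on the number of classes outside $I$, so that Lemma 4.4 is available. By Lemma 4.2(b), paths on which $q$ vanishes only at the right endpoint are then trackable too.

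Suppose next that $q$ vanishes only at the left endpoint. Take $\eta<\min(b,\varepsilon/7)$ and use the policy of Lemma 4.5 until the entrance time $\zeta$ of $X_n$. W.o.p., $\zeta\le3\eta n$. From then on, track the restriction to $[s,b]$ with tolerance $\eta$. For $t\le\zeta$ the right-hand sides in (4.2) are negative. For $\zeta<t\le bn$ put

$$t^*:=\min\{t,\zeta+\lfloor(b-s)n\rfloor\},\qquad t':=s+(t^*-\zeta)/n.$$

Then $t-t^*\le\eta n+1$ and $|t'-t/n|\le4\eta+1/n$. W.o.p., for all these $t$,

$$x_{t,k}\ge n(q_k(t')-2\eta)-1\ \ (k\notin I),\qquad U_{t,k}\ge n(T_k(t')-2\eta),$$

and (4.2) follows for large $n$.

For a general path, divide $[0,b]$ into intervals of length at most $\eta$. In each interval that contains a zero of $q$, modify the path between the first and the last zero: replace $q$ by 0 and $T$ by its linear interpolation. Averaging (4.1) shows that the result is an $I$-path. It has the same $q(0)$ and lies within $\eta$ of the given path in every coordinate. It consists of finitely many pieces, each covered by Lemma 4.3, Lemma 4.4 or one of the two cases above. Lemma 4.2(a), (c) complete the proof. ∎

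**5. Proof of Theorem 2.4.** (a)⇒(b). Lemma 3.3 and Proposition 9.1(a) give Assumption 2.1. With $r$ from that lemma, define

$$v(x):=\sup_{\delta\in\Delta}E_x^\delta\sum_{t<\tau}r^t.$$

Then $1\le v(x)\le Ce^{\theta|x|}$, and $v(x)\ge r^{|x|-1}$ because $\tau\ge|x|$. Using the action $a$ first and nearly optimal policies afterwards, we obtain

$$v(x)\ge1+r\int_{X\setminus\{0\}}v(y)\,Q(dy\mid x,a)\qquad\forall a\in A(x).$$

So Assumption 2.2 holds with $\nu$ the Dirac measure at 0, $h_f(x):=Q_f(\{0\}\mid x)$ and $\alpha:=1/r$. For part (c) of that assumption, note that $h_f(0)=1-|\lambda|$.

(b)⇒(c). By Proposition 9.2(a), every $f\in\Delta_0$ is geometrically ergodic.

(c)⇒(a). With the product topology, $\Delta_1$ is a compact metrizable space. The sets

$$\mathcal F_m:=\Big\{f\in\Delta_1:E_0^f\sum_{t<\tau}(1+1/m)^t\le m\Big\},\qquad m=1,2,\dots,$$

are closed, because $P_0^f(\tau>t)$ depends on finitely many values of $f$. By Proposition 9.1(b) they cover $\Delta_1$. By Baire's theorem there are $m$, $N$ and $f_0$ such that $\mathcal F_m$ contains every $f\in\Delta_1$ that agrees with $f_0$ on $\{|x|\le N\}$.

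Put $r:=1+1/m$ and $Y:=\{|x|>N\}$, and let $\sigma$ be the exit time from $Y$. Choose $k$ with $\lambda_k>0$ and put $z:=(N+1)e_k$. From 0, the first $N+1$ steps are arrivals to class $k$ with probability $\lambda_k^{N+1}$. Hence, for the above $f$,

$$E_z^f\sum_{t<\sigma}r^t\le m\lambda_k^{-N-1}. \tag{5.1}$$

The left-hand side depends only on the values of $f$ on $Y$. So (5.1) holds for all $f\in\Delta_1$ and, by Lemma 3.4, for all policies.

Suppose that the fluid model is not stable, and let $q$ satisfy (3.2). Choose an integer $b$ with $p_0r^b>1$. By Lemma 3.1(b) we can go from $z$ to $z+n\mathbf 1\ge nq(0)$, without leaving $Y$, with probability at least $p_0^n$. Then track $q$ on $[0,b]$ with tolerance $1/(2K)$, using Lemma 4.6. W.o.p. this keeps $|x_t|\ge n/2>N$ for $bn$ further steps. For large $n$ the left-hand side of (5.1) under this policy is at least $\frac12(p_0r^b)^n$, a contradiction.

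(a)⇒(d). By Lemma 3.2(b) we may apply (a)⇒(b) to $\lambda':=\lambda+\varepsilon\mathbf 1$, with $\varepsilon$ small.

(d)⇒(a). Let $\lambda'\ge\lambda+2\varepsilon\mathbf 1$ with $\varepsilon>0$, and suppose that a fluid solution $(q,T)$ for $\lambda$ satisfies (3.2). We shall construct $f\in\Delta_1$ that violates Assumption 2.1 for $\lambda'$. Put

$$\omega(s):=\int_0^s\frac{du}{|q(u)|},\qquad t(s):=\int_0^se^{2\varepsilon\omega(u)}\,du.$$

Since $|q(s)|\le1+s$, both functions tend to infinity. Define

$$\tilde q(t(s)):=e^{2\varepsilon\omega(s)}q(s),\qquad\tilde T(t(s)):=\int_0^se^{2\varepsilon\omega}\,dT.$$

At time $t(s)$ the derivatives of $\tilde q$ and $\tilde T$ are $\dot q(s)+2\varepsilon q(s)/|q(s)|$ and $\dot T(s)$. So $(\tilde q,\tilde T)$ is an $\emptyset$-path for $\lambda'$ on every bounded interval.

The function $H:=e^{\varepsilon\omega}|q|$ tends to infinity. Hence there are arbitrarily large $s$ with $H(s)=\max_{[0,s]}H$, and for these

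$$t(s)=\int_0^sHe^{\varepsilon\omega}\,d\omega\le H(s)e^{\varepsilon\omega(s)}/\varepsilon=|\tilde q(t(s))|/\varepsilon.$$

Divide time and space by $t(s)$ and pass to a limit along such $s$. We obtain an $\emptyset$-path on $[0,1]$ that starts at 0 and ends at a nonzero point. Restricted to the time after its last zero, it satisfies the hypotheses of Lemma 4.5, by Lemma 4.6. Thus, in the network with rates $\lambda'$, some policy makes $|x_t|\to\infty$ almost surely.

Conditioning on the history up to a large time, we see that

$$u(x):=\sup_{\delta\in\Delta}P_x^\delta(x_t\ne0\text{ for all }t\ge0)$$

is positive at some $x\neq0$. Also $u(0)=0$ and $u(y)\le\max_{A(y)}\int u\,dQ(\cdot\mid y,a)$ for all $y$. Let $f\in\Delta_1$ attain these maxima. Then

$$0<u(x)\le E_x^fu(x_{t\wedge\tau})\le P_x^f(\tau>t)\qquad\forall t.$$

By Proposition 9.1(a), $Q_f$ is not positive Harris-recurrent. ∎

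**6. Proof of Theorem 2.5.** Maxima of two linear functions are the classical Lyapunov functions for two-station fluid networks [3, 8], and exact stability criteria for these fluid models were obtained in [2, 8]. For the stochastic network, instability under priority rules was known when a virtual station is overloaded [14], and in a particular "push start" example [7]. The point of the following proof is to take the coefficients from a dynamic programming equation. The resulting function is either a fluid Lyapunov function or an exact submartingale under a priority policy, so the critical case is included.

Let $p=(p_1,p_2)\ge0$ with $p_1+p_2=1$. Throughout this section $\{i,j\}=\{1,2\}$. Consider the following equations for $\xi^1,\xi^2\in\mathbb R_+^K$: for $k\in C_j$,

$$\xi_k^i=(P\xi^i)_k,\qquad\xi_k^j=\max\{p_j/\mu_k+(P\xi^j)_k,\ (P\xi^i)_k\}. \tag{6.1}$$

The vector $w:=(\mathrm{Id}-P)^{-1}\mathbf 1$ satisfies $Pw=w-\mathbf 1$. So the right-hand sides of (6.1) define a contraction for the norm $\max_{j,k}|\xi^j_k|/w_k$. Hence (6.1) has a unique solution, which is continuous in $p$. Put

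$$G_j(x):=\xi^j\cdot x,\qquad\Phi:=\max(G_1,G_2),\qquad\psi_j:=\lambda\cdot\xi^j-p_j,$$

and $S_j:=\{k\in C_j:\xi^j_k>\xi^i_k\}$. From (6.1) we read off that

$$\xi^j_k\ge\xi^i_k\qquad\forall k\in C_j, \tag{6.2}$$

$$\xi^j\cdot(\lambda-Ra)=\lambda\cdot\xi^j-\sum_{k\in C_j}\beta_ka_k, \tag{6.3}$$

where $\beta_k:=\mu_k(\xi^j-P\xi^j)_k$ satisfies $\beta_k\ge p_j$ on $C_j$ and $\beta_k=p_j$ on $S_j$.

We can choose $p$ so that $\psi_1$ and $\psi_2$ are both nonnegative or both negative. Indeed, $\psi_1\ge0$ at $p=(0,1)$ and $\psi_2\ge0$ at $p=(1,0)$. If neither endpoint will do, then $\psi_1-\psi_2$ changes sign, and we take a point where it vanishes.

*Case* 1: $\psi_1,\psi_2\ge0$. Let $f$ be a priority policy that ranks $S_j$ above $C_j\setminus S_j$ at each station. We estimate the mean increment of $\Phi$ under $f$ in a state $x$.

If $G_j(x)>G_i(x)$, then by (6.2) some class in $S_j$ is nonempty, so station $j$ serves such a class. By (6.3) the mean increment of $G_j$ is $\psi_j\ge0$. That of $\Phi$ is at least as large.

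If $G_1(x)=G_2(x)$, every increment of $\Phi$ is at least as large as those of both $G_1$ and $G_2$. For a service completion at station $j$, use the increment of $G_i$, whose mean is 0 by (6.1). For an arrival, use the increment of $(G_1+G_2)/2$. The mean increment of $\Phi$ is therefore at least

$$(\lambda\cdot\xi^1+\lambda\cdot\xi^2)/2\ge(p_1+p_2)/2=1/2.$$

Thus $\Phi(x_t)$ is a submartingale with bounded increments, and $E_0^f\Phi(x_1)\ge1/2$. Since $E_0^f\tau<\infty$, optional stopping gives $0=E_0^f\Phi(x_\tau)\ge1/2$. So Case 1 cannot occur.

*Case* 2: $\psi_1,\psi_2\le-\varepsilon<0$. Then $p_j>0$ and $\xi^j_k\ge p_j/\mu_k>0$ on $C_j$, so $\Phi(x)>0$ for $x\ne0$. Let $(q,T)$ be a fluid solution with $q(t)\ne0$. If station $i$ is empty at time $t$, then $G_j(q(t))\ge G_i(q(t))$ by (6.2). Hence in all cases the maximum $\Phi(q(t))$ is attained by a nonempty station $j$. For almost every such $t$ the functions $\Phi(q)$ and $G_j(q)$ have the same derivative, since their difference has a minimum at $t$. By (2.2) and (6.3) this derivative is at most $\psi_j\le-\varepsilon$. Therefore $q(t)=0$ for $t\ge\Phi(q(0))/\varepsilon$, and the fluid model is stable.

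The last assertion of the theorem follows from Proposition 9.1(a) and Theorem 2.4. ∎

**7. Proof of Theorem 2.6.** We take the Rybko–Stolyar network [18] at its critical load and insert one more station. The routes are $1\to2\to3\to$ exit and $4\to5\to$ exit, and the stations are

$$C_1=\{1,5\},\qquad C_2=\{2\},\qquad C_3=\{3,4\}.$$

For an integer $g\ge4$, to be chosen large, put $\Lambda:=2g+9$ and

$$\lambda_1=\lambda_4=1/\Lambda,\qquad\mu_1=\mu_4=g/\Lambda,\qquad\mu_2=\mu_3=\mu_5=2/\Lambda.$$

The other arrival rates are zero.

The fluid model is not stable. To see this, put $y(u):=(1-(g-1)u)^+$ and, for $0\le u\le1$,

$$q(\Lambda u):=(y(u),\,1-u-y(u),\,0,\,u,\,0),$$

$$q(\Lambda+\Lambda u):=(u,\,0,\,0,\,y(u),\,1-u-y(u)).$$

In the first half take $\dot T_2=\dot T_3=1$, and take $\dot T_1=1$ while $y>0$ and $\dot T_1=1/g$ afterwards. In the second half take $\dot T_5=1$, and take $\dot T_4=1$ while $y>0$ and $\dot T_4=1/g$ afterwards. All other $\dot T_k$ are zero. This defines a fluid solution of period $2\Lambda$ with $|q|\equiv1$.

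The idea of the rest of the proof is as follows. In the first half of the period, station 3 holds back class 4 by working full time on class 3, whose fluid level is zero. This is possible because $\mu_2=\mu_3$. In the stochastic network with $n$ jobs, class 3 is then empty for a time of order $\sqrt n$, during which class 4 must be served at the high rate $g$. We show that no policy can avoid the resulting loss, and that for large $g$ it exceeds any gain from fluctuations.

Define

$$G_1:=x_1+x_4+x_5,\qquad G_2:=x_1+x_2+x_4,\qquad G_3:=x_1+x_2+x_3+x_4,$$

where the subscripts denote classes, and let $\Phi:=\max_jG_j$. Then $\Phi(x)\le|x|\le2\Phi(x)$. Each $G_j$ increases by 1 at every arrival. It does not increase at any service completion, and it decreases by 1 at every completion at station $j$. Moreover, with indices modulo 3,

$$G_j(x)\le G_{j-1}(x)\quad\text{if station $j$ is empty in }x. \tag{7.1}$$

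Fix a policy and an initial state with $\Phi(x_0)=n$, and put $t_0:=13\Lambda n$. For $0\le s\le t\le t_0$ write

$$d=d(s,t):=(t-s)/\Lambda,\qquad b_k=b_k(s,t):=(U_{t,k}-U_{s,k})/\Lambda.$$

Between times $s$ and $t$, the numbers of arrivals to classes 1 and 4 and of completions in classes $1,\dots,5$ have the compensators

$$d,\quad d,\quad gb_1,\quad2b_2,\quad2b_3,\quad gb_4,\quad2b_5.$$

Let $N$ be 1 plus the largest absolute difference between one of these seven counts and its compensator, over all $s\le t\le t_0$. Each count over $[0,t_0]$ has mean at most $28n$, and this mean bounds the variance of the compensated count. So Doob's inequality gives

$$EN\le c_1\sqrt n,\quad\text{with $c_1$ independent of }g. \tag{7.2}$$

By the Azuma–Hoeffding inequality we also have $EN^m=O(n^{m/2})$ for fixed $g$ and $m$. All estimates in this section are uniform in the policy and the initial state.

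We realize the process as follows. At each step, independently of the past, at most one of these events occurs: an arrival to class $k$, with probability $\lambda_k$, or a *signal* for class $k$, with probability $\mu_k$. A signal for class $k$ produces a completion with probability $a_k$, and otherwise is *wasted*. Let $\mathcal E$ be the event that, for all $0\le s\le t\le t_0$, the following hold between times $s$ and $t$:

(E.1) if $d\ge n/4$, the signals for class 3 outnumber those for class 2 by at least $5\sqrt n$;

(E.2) at most $4(d-b_3)+n^{1/4}$ signals for class 3 are wasted.

LEMMA 7.1. *There is $p>0$, independent of $g$, such that $P(\mathcal E)\ge p$ for $n\ge n_0(g)$.*

Proof. Let $Z_t$ be the number of signals for class 3 minus the number for class 2, up to time $t$. This is a centered random walk with step variance $4/\Lambda$, whatever the policy. Condition (E.1) holds if $|Z_t/\sqrt n-28t/(\Lambda n)|<1$ for all $t\le t_0$. By Donsker's theorem, the lower limit of the probability of this event is at least

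$$2p:=P\Big(\sup_{0\le u\le13}|2B(u)-28u|<1\Big)>0,$$

where $B$ is a standard Brownian motion.

The number $V$ of wasted signals in (E.2) has compensator $2(d-b_3)$. Since $e-1\le2$, we have $E\exp(V-4(d-b_3))\le1$. So (E.2) fails for some $s,t$ with probability at most $(t_0+1)^2\exp(-n^{1/4})$, which tends to 0. ∎

LEMMA 7.2. *There is $c_2$, independent of $g$, such that for $n\ge n_1(g)$ every sample path satisfies*

$$\Phi(x_{t_0})\le n+c_2N-(g-2)\sqrt n\,1_{\mathcal E}. \tag{7.3}$$

Proof. Take $n$ so large that $(g-2)\sqrt n\le n/2$. Then (7.3) is clear if $\Phi(x_{t_0})<n/2$. Since always $\Phi(x_{t_0})\le27n+2N$, it also holds if $N>10^{-5}n$, with $c_2:=3\cdot10^6$. We may therefore assume that

$$\Phi(x_{t_0})\ge n/2,\qquad N\le10^{-5}n. \tag{7.4}$$

*Step* 1: *busy intervals.* Suppose that station $j$ is nonempty at all times in $(s,t]$. Then $\sum_{C_j}b_k\ge d-1/\Lambda$. Counting arrivals and completions at station $j$ gives

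$$G_j(x_t)\le G_j(x_s)+5N-(g-2)b_4\,1_{\{j=3\}}. \tag{7.5}$$

We also have

$$d(s,t)\le2G_j(x_s)+7N. \tag{7.6}$$

Indeed, for $j=1$ the numbers of available jobs give $gb_1\le x_{s,1}+d+2N$ and $2b_5\le x_{s,4}+x_{s,5}+d+2N$. As $g\ge4$, it follows that

$$d-1/\Lambda\le G_1(x_s)/2+3d/4+3N/2,$$

which implies (7.6). For $j=3$ use in the same way $gb_4\le x_{s,4}+d+2N$ and $2b_3\le x_{s,1}+x_{s,2}+x_{s,3}+d+2N$. For $j=2$ use $2b_2\le x_{s,1}+x_{s,2}+d+2N$.

*Step* 2: *a backward chain of busy intervals.* Choose $j_0$ with $G_{j_0}(x_{t_0})=\Phi(x_{t_0})$, and let $j_i:=j_0-i$ modulo 3. Let $t_{i+1}$ be the last time $\le t_i$ at which station $j_i$ is empty, or 0 if there is none. Let $i^*\le\infty$ be the first index with $t_{i^*}=0$. Put $\Gamma_i:=G_{j_i}(x_{t_i})$ for $i<i^*$, and $\Gamma_{i^*}:=n$. By (7.1) and (7.5),

$$\Gamma_i\le G_{j_i}(x_{t_{i+1}})+5N\le\Gamma_{i+1}+5N\qquad(i<i^*). \tag{7.7}$$

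In view of (7.4), $\Gamma_i\ge n/3$ for $i\le\min(i^*,525)$.

We claim that $i^*\le525$. Suppose not, and let $i\le520$. At the times $t_{i+5}\le\dots\le t_{i+1}$, the stations given by five consecutive terms of $1,2,3,1,2,3,\dots$ are empty in turn. These five terms contain $1,2,3$ in this order, and also $3,1$. Hence every job present at time $t_{i+5}$, on either route, has left by time $t_{i+1}$. Therefore

$$n/3\le|x_{t_i}|\le2d(t_{i+5},t_i)+2N,$$

so that $d(t_{i+5},t_i)\ge n/8$. Summing over $i=0,5,\dots,520$ gives $13n\ge105n/8$, which is false. This proves the claim.

*Step* 3: *a long busy interval of station* 3. By (7.7), $\Gamma_i\le n+2625N$ for all $i\le i^*$. By (7.6), each $d(t_{i+1},t_i)$ is then at most $3n$, so $i^*\ge5$. Choose $i\in\{1,2,3\}$ with $j_i=3$, and put $s:=t_{i+1}$ and $t:=t_i$. Station 3 is empty at time $s$, and station 1 is empty at time $t$. Thus

$$x_{s,4}=0,\qquad x_{t,4}=G_1(x_t)\ge\Gamma_{i-1}-5N\ge n/3-5N.$$

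These jobs arrived after time $s$, so $d(s,t)\ge n/3-6N\ge n/4$. Keeping the last term of (7.5) for this interval when summing (7.7), we obtain

$$\Phi(x_{t_0})\le n+2625N-(g-2)\,b_4(s,t). \tag{7.8}$$

Suppose now that $\mathcal E$ occurs. Since $x_{s,3}=0$, the completions in class 3 between $s$ and $t$ cannot outnumber the signals for class 2. By (E.1), at least $5\sqrt n$ signals for class 3 are wasted. Since $d-b_3\le b_4+1/\Lambda$, (E.2) gives $b_4(s,t)\ge\sqrt n$ for large $n$. Together with (7.8) this proves (7.3). ∎

To complete the *proof of Theorem* 2.6, fix $g\ge4$ with $(g-2)p\ge c_1c_2+1$. Write the right-hand side of (7.3) as $n+Y$. By (7.2) and Lemma 7.1, $EY\le-\sqrt n$ for large $n$, while $E|Y|^k=O(n^{k/2})$ for every $k$. For each $m\ge0$ the binomial formula gives

$$E\,\Phi(x_{t_0})^{m+2}\le n^{m+2}-(m+2)n^{m+3/2}+O(n^{m+1}).$$

On the other hand, $\sum_{t<t_0}(1+|x_t|)^m=O(n^{m+1})$ on every path. Put $F:=\Phi^{m+2}+B_0$ with $B_0\ge0$. For $\Phi(x)$ above some threshold $n_2$, which does not depend on $B_0$, and with $s(x):=13\Lambda\Phi(x)$, we obtain

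$$E_x^\delta\Big[\sum_{t<s(x)}(1+|x_t|)^m+F(x_{s(x)})1_{\{\tau>s(x)\}}\Big]\le F(x)\qquad\forall\delta\in\Delta. \tag{7.9}$$

For the finitely many remaining states take $s(x):=L$ from Lemma 3.1(c). Then (7.9) holds for them too, if $B_0$ is large. Summing (7.9) along the sampling times, as in Lemma 3.3, bounds the left-hand side of (2.3) by $F(x)$.

Proposition 9.1(a) now gives Assumption 2.1 and the uniform bounds on the moments of $\pi_f$. Since the fluid model is not stable, Theorem 2.4 shows that Assumption 2.2 fails. ∎

**8. Corollaries and concluding remarks.** The first corollary gives canonical policies from hypotheses in which no weight function appears.

COROLLARY 8.1. *Suppose that one of the conditions of Theorem* 2.4 *holds, or that $J=2$ and $E_0^f\tau<\infty$ for every priority policy. Let the cost $c(x,a)\ge0$ be continuous in $a$ and bounded by a polynomial in $|x|$. Then, with $v$ as in Theorem* 2.4, *there are $\varrho^*\ge0$, a function $\phi^*$ with $\sup|\phi^*|/v<\infty$, and $f^*\in\Delta_0$ such that*

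$$\varrho^*+\phi^*(x)=\min_{A(x)}\Big[c(x,a)+\int\phi^*(y)\,Q(dy\mid x,a)\Big]\qquad\forall x\in X, \tag{8.1}$$

*with the minimum attained at $f^*(x)$. The policy $f^*$ is canonical and average cost optimal, with average cost $\varrho^*$.*

Proof. We check the hypotheses of Proposition 9.2(b). After multiplying $v$ by a constant we have $c\le v$. Balls in $X$ are finite, and those of radius less than 1 are single points. The sets $A(x)$ are compact, and $Q(\cdot\mid x,a)$ is affine in $a$ and supported by a finite set depending only on $x$. The continuity requirements therefore reduce to the uniform continuity of $c(x,\cdot)$. ∎

The second corollary shows that networks like that of Theorem 2.6 are exceptional.

COROLLARY 8.2. *Fix the stations, $\mu$ and $P$. The set of admissible $\lambda\in\mathbb R_+^K$ for which Assumption* 2.1 *holds and Assumption* 2.2 *fails is nowhere dense and has $K$-dimensional Lebesgue measure zero.*

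Proof. By (d)⇒(b) in Theorem 2.4, no point of this set exceeds another in every coordinate. Hence the set lies in the graph of a Lipschitz function over the hyperplane orthogonal to $\mathbf 1$. ∎

Theorem 2.6 also shows that geometric ergodicity in Theorem 2.4(c) cannot be replaced by the finiteness of all stationary moments, even uniformly in the policy. We have not tried to make $g$ small.

Two questions are left open. Condition (d) of Theorem 2.4 adds arrivals to every class, and we do not know whether $\lambda'=(1+\varepsilon)\lambda$ would do when some $\lambda_k$ vanish. We have also not treated non-exponential distributions or non-preemptive service.

**9. Appendix.** By Lemma 3.1(c), the state 0 is accessible from every state under every $f\in\Delta_0$. Also $Q_f(\{0\}\mid0)>0$. The following facts are then standard; see [17, Chapters 9, 10 and 15]. Part (b) is Kendall's theorem.

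PROPOSITION 9.1. *Let $f\in\Delta_0$.*

(a) *$Q_f$ is positive Harris-recurrent if and only if $P_x^f(\tau<\infty)=1$ for all $x$ and $E_0^f\tau<\infty$. In that case $\int u\,d\pi_f=E_0^f\sum_{t<\tau}u(x_t)\big/E_0^f\tau$ for all $u\ge0$.*

(b) *If $f$ is geometrically ergodic, then $E_0^fr^\tau<\infty$ for some $r>1$.*

The next proposition restates Lemma 3.4 and Theorem 2.8 of [12]. For a signed measure $\chi$ let $\|\chi\|_v:=\int v\,d|\chi|$.

PROPOSITION 9.2. *Suppose that Assumptions* 2.1 *and* 2.2 *hold.*

(a) *There are $C$ and $\eta<1$ such that $\|Q_f^t(\cdot\mid x)-\pi_f\|_v\le Cv(x)\eta^t$ for all $f\in\Delta_0$, $x$ and $t$.*

(b) *Suppose in addition that*:

(i) $0\le c(x,a)\le v(x)$;

(ii) *$A(x)$ is compact and is continuous in $x$ for the Hausdorff metric*;

(iii) *$\int u\,dQ(\cdot\mid x,a)$ is finite and continuous in $a$, for $u=v$ and for all bounded $u$*;

(iv) *for each $x$ there is a finite nondecreasing function $\psi_x$, with $\psi_x(0+)=0$, such that $|c(x,a)-c(x',a')|$ and $\|Q(\cdot\mid x,a)-Q(\cdot\mid x',a')\|_v$ are at most $\psi_x(\max\{|x-x'|,|a-a'|\})$ for all feasible pairs $(x,a)$ and $(x',a')$.*

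*Then* (8.1) *has a solution with $\varrho^*\ge0$ and $\sup|\phi^*|/v<\infty$. Some $f^*\in\Delta_0$ attains the minimum in it and is average cost optimal, with average cost $\varrho^*$.*
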